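# Logarithms of Boundary-Preserving CPAB Transformations: Almost Always Unique

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a CPAB transformation determines the continuous piecewise-affine (CPA) velocity field that generates it. We consider fields on a triangulated compact convex polytope in ℝⁿ that are tangent to its boundary. The answer is yes, with a Lipschitz stability estimate, unless the transformation preserves a union of cells that the flow does not. This exception never occurs when n = 1. For every n and every triangulation, it is confined to a closed set of measure zero. In the plane, a second generating field, on any triangulation, forces an annulus of closed orbits with a common rational period. Nevertheless, uniqueness can fail for every n ≥ 2. On the standard 16 × 16 tessellation of a square, we exhibit a four-dimensional affine space of fields with one and the same transformation. On specially built tessellations, uniqueness fails even for volume-preserving fields.

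## 1. Introduction

The CPA-Based (CPAB) transformations of Freifeld et al. [1] are the time-one maps T = exp(v) of CPA velocity fields v. Much of their appeal is that the fields form a finite-dimensional linear space. One infers a transformation and then works with its field, for example to compute means and principal components [1] or to encode a shape [2]. This presumes that the field is a function of the transformation. To our knowledge, that presumption has not been examined.

**The question.** Call v a *logarithm* of T if exp(v) = T. Can a CPAB transformation have two CPA logarithms? The familiar cases are discouraging. Matrix logarithms are non-unique on an open set, and the exponential of smooth fields is not injective even near zero. We show that CPA fields tangent to the boundary behave differently.

**Aliasing is the only obstruction.** Call v *aliased* if exp(v) maps some union of cells onto itself although v flows across its boundary. If v is not aliased, then no other field on the same tessellation has the same exponential, however large that field is (Theorem 1). Along each line through the origin, the aliased fields lie in finitely many arithmetic progressions.

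**The plane.** When n = 2, we obtain a condition that does not mention the tessellation. If exp(v) has any other CPA logarithm, then v has an annulus of closed orbits that share a rational period (Theorem 2).

**Uniqueness can fail.** We build such an annulus as a running track whose lanes all take equal time, and add perturbations that cancel over one lap (Theorem 3). Under volume preservation, a perturbation causes a nonlinear delay, and we construct a CPA field that cancels it exactly (Theorem 4).

**Remark 1.** The boundary constraint matters. Without it, the rotation field 2π(−y, x) and the zero field have the same exponential. All our results concern the space V_∂ of [1] and its subspaces.

**Remark 2.** CPAB transformations are bi-Lipschitz but need not be differentiable [3]. We never assume that they are diffeomorphisms.

## 2. Related Work

**CPAB transformations.** The spaces were introduced in [1]. Recent work addresses their regularity [3] and their optimization on fine tessellations [2]. Statistics on logarithms of diffeomorphisms go back to Arsigny et al. [4].

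**Smooth fields.** The failures of the exponential map of a diffeomorphism group are classical; see Milnor [5]. On an interval there is classical rigidity [6, 7], so our one-dimensional statement is to be expected. We borrow from that literature the principle that a map commutes with the flow of each of its logarithms.

**System aliasing.** Real matrix logarithms are classified in [8], and the term *system aliasing* is used for their non-uniqueness in [9]. The closest nonlinear result we know is the sampling theorem of Zeng et al. [10]. It concerns C¹ fields with suitable Koopman-invariant subspaces. It gives uniqueness above a critical sampling frequency, among competitors with no higher frequencies. Generic local identifiability is studied in [11]. For CPA fields, our uniqueness is global in the parameter and holds at all sampling times outside a discrete set.

**Isochronous systems and splines.** Isochronicity of piecewise-smooth oscillators is studied in, e.g., [12]. Our volume-preserving example uses Powell–Sabin interpolation [13]. The product weights in Eqn. (4) are modeled on stresses of complete bipartite frameworks [14].

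## 3. Uniqueness of the Logarithm

All proofs appear in the Supplemental Material that follows the references.

### 3.1. Blocks, Flags and Aliasing

Let Ω ⊂ ℝⁿ be a compact convex polytope with nonempty interior. Let P be a triangulation of Ω, in the sense of a simplicial complex. Its n-simplices are *cells* and its (n−1)-simplices are *facets*.

Let V be the space of continuous fields that are affine on each cell and whose normal component vanishes on each side of Ω. Each v ∈ V generates a flow φ_t of bi-Lipschitz homeomorphisms of Ω, and T = exp(v) = φ₁. We write ‖·‖ for the supremum norm and ‖·‖₁ for the L¹(Ω) norm.

A field is *tangent* to a simplex if it is parallel to the simplex at each of its points. Tangency to a vertex means vanishing there. A *flag* of a cell is a chain of its faces F₀ ⊂ ⋯ ⊂ Fₙ with dim Fᵢ = i. A field is tangent to the flag if it is tangent to every Fᵢ.

A *block* W is a nonempty union of cells. Its *boundary facets* are those that belong to exactly one of its cells. Their union is the boundary ∂W in ℝⁿ.

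**Definition.** A field v ∈ V is *aliased* if there is a block W with exp(v)(W) = W such that v is not tangent to some boundary facet of W.

### 3.2. All Dimensions

We treat uniqueness and stability together, through the following condition on v, z ∈ V:

$$\|\exp(v+\delta_j z)-\exp(v)\|_1/\delta_j\to0\quad\text{for some bounded sequence }\delta_j>0. \tag{1}$$

If exp(w) = exp(v), then (1) holds with z = w − v and δⱼ = 1.

**Lemma 1.** If (1) holds and z ≠ 0, then the support of z is a block that exp(v) maps onto itself.

**Lemma 2.** Every block W contains a cell with a flag such that each field tangent to all boundary facets of W is tangent to that flag.

**Lemma 3.** If (1) holds and both v and z are tangent to a flag of a cell, then z vanishes on that cell.

**Theorem 1.** Suppose v ∈ V is not aliased. For every R > 0 there is c = c(P, v, R) > 0 such that

$$\|\exp(w)-\exp(v)\|_1\ \ge\ c\,\|w-v\|\qquad\text{for all }w\in V\text{ with }\|w\|\le R.$$

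In particular, v is the only logarithm of exp(v) in V.

Let ρ > 0 be such that every interior facet contains the center of a ball of radius ρ that lies in the union of its two cells.

**Corollary 1.**

(i) If n = 1, no field is aliased, so exp is injective on V.

(ii) For each v ∈ V, the numbers t for which tv is aliased lie in a finite union of discrete subgroups of ℝ.

(iii) In every linear subspace of V, the aliased fields lie in a closed set of measure zero.

(iv) If ‖v‖ < ρ/2, then v is not aliased.

Part (iii) covers, for example, the volume-preserving fields and the fields that vanish on ∂Ω.

### 3.3. The Plane

**Theorem 2.** Let n = 2. Let v ≠ w be CPA fields tangent to ∂Ω, possibly on different triangulations, with exp(v) = exp(w). Then there is an open annulus filled by nonconstant closed orbits of v, all with the same rational period.

The conditions in Theorems 1 and 2 are necessary for a second logarithm. We do not claim that they are sufficient.

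## 4. Counterexamples and Applications

**A staggered track.** Let Ω = [−8, 8]², cut into unit squares, each divided by both diagonals. This is the 1024-cell tessellation P₅ of [1].

**Theorem 3.** On this tessellation, exp is constant on a four-dimensional affine subspace of V. With squares of side 1/k, k ∈ ℕ, it is constant on an affine subspace of dimension (10 + o(1))k², while dim V = (1024 + o(1))k².

At such a field, a fixed fraction of the parameters is invisible, however fine the tessellation.

**Volume preservation.** The fields of Theorem 3 do not preserve area. Imposing that constraint does not restore injectivity in general.

**Theorem 4.** There is a one-parameter family of distinct divergence-free CPA fields on a square, vanishing near its boundary, that all have the same exponential.

Any finitely many of these fields are CPA on a common triangulation. Appending zero components carries them to cubes of any higher dimension. Hence exp is injective on V for all triangulations of the n-cube if and only if n = 1. The same holds for the volume-preserving subspace.

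**Remark 3.** In three dimensions, a second logarithm need not force an open set of periodic points. Append to two fields of Theorem 3 a common third component that depends only on the third coordinate and is positive except at the two ends.

**Inference.** Draw v from any prior with a density on a linear subspace of V. Almost surely, exp(v) determines v, and the least-squares loss ∫|exp(w) − exp(v)|² grows at least quadratically in ‖w − v‖ on bounded sets.

**Recovering the field.** Under a slightly stronger hypothesis, inversion reduces to one matrix logarithm and a linear system.

**Corollary 2.** Let v ∈ V, and suppose T = exp(v) preserves no block other than Ω. On the cell given by Lemma 2 for W = Ω, the field v vanishes at F₀, and its linear part is the principal logarithm of DT on a suitable open subset. Moreover, v is the only w ∈ V that has these values on that cell and satisfies DT·w = w∘T almost everywhere.

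The hypothesis holds for almost every v ∈ V if each interior facet has a vertex in the interior of Ω.

## 5. Conclusion

Under the boundary constraint, a CPAB transformation almost always determines its field on the given tessellation, and does so stably. Exceptions exist in every dimension above one. We leave open generic uniqueness without the boundary constraint, and whether volume-preserving exceptions occur on the regular planar tessellations.

---

# Supplemental Material

## A. Uniqueness and Stability

**Proof of Lemma 1.** Let φʲ be the flow of v + δⱼz, and let Tⱼ = φʲ₁. Let Λ be a common Lipschitz constant of φ_t and φʲ_t for |t| ≤ 1. Grönwall's inequality gives |φʲ_t − φ_t| = O(δⱼt). Substituting this into the integral equations gives

$$\varphi^j_t(x)-\varphi_t(x)=\delta_j\big(t\,z(x)+O(t^2)\big), \tag{2}$$

uniformly in j, x and t ∈ [0, 1].

Fix t ∈ (0, 1] and put Eⱼ = T∘φʲ_t − φʲ_t∘T. Since Tⱼ commutes with φʲ_t,

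$$E_j=(T-T_j)\circ\varphi^j_t+(\varphi^j_t\circ T_j-\varphi^j_t\circ T).$$

Thus ‖Eⱼ‖₁ ≤ (Λⁿ + Λ)‖Tⱼ − T‖₁. By (1), Eⱼ/δⱼ → 0 almost everywhere along a subsequence. Since T commutes with φ_t,

$$\varphi^j_t(Tx)-\varphi_t(Tx)=T(\varphi^j_tx)-T(\varphi_tx)-E_j(x).$$

Divide by δⱼt and use (2) and the bi-Lipschitz bounds on T. We obtain

$$|z(Tx)|\le\Lambda|z(x)|+Ct,\qquad |z(x)|\le\Lambda|z(Tx)|+Ct,$$

with C independent of t. These hold almost everywhere, hence everywhere by continuity. Letting t → 0 shows that T maps {z ≠ 0} onto itself. The closure of this set is the union of the cells on which z is not identically zero. ∎

**Proof of Lemma 2.** Choose a hyperplane H that contains a boundary facet of W. Let W′ consist of the boundary facets that lie in H. If n = 1, then W′ is a vertex, and together with its cell it forms the flag.

Otherwise, let G be an (n−2)-simplex that belongs to exactly one member of W′. Each cell containing G has exactly two facets containing G, so G lies in an even number of boundary facets of W. One of them is therefore not in H. A field tangent to both facets is tangent to G.

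Thus the fields in question restrict to fields on W′ ⊂ H that are tangent to all boundary facets of W′. By induction on n, some member of W′ has a suitable flag. Append the cell of W that contains this member. ∎

**Proof of Lemma 3.** Choose affine coordinates in which Fᵢ = conv(0, e₁, …, eᵢ). On the cell, v(x) = Ax and z(x) = Zx with A and Z upper triangular. For B in a bounded set of upper triangular matrices and t ∈ [0, 1],

$$(e^{tB}x)_i=e^{tB_{ii}}x_i+O(|x_{i+1}|+\dots+|x_n|).$$

Hence, for a small fixed s > 0, all points near (s, s², …, sⁿ) remain in the cell up to time 1 under all these linear flows. On that open set, exp(v) = e^A and exp(v + δⱼz) = e^{A+δⱼZ}. By (1), ‖e^{A+δⱼZ} − e^A‖/δⱼ → 0.

The principal matrix logarithm inverts the exponential on matrices with real spectrum. It is analytic near matrices with positive spectrum, hence Lipschitz on compact sets of them. Therefore ‖δⱼZ‖/δⱼ → 0, so Z = 0. ∎

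**Proof of Theorem 1.** Suppose the estimate fails. Then there are wⱼ = v + δⱼzⱼ with ‖zⱼ‖ = 1, with δⱼ > 0 bounded, and with ‖exp(wⱼ) − exp(v)‖₁/δⱼ → 0. Pass to a subsequence along which zⱼ → z. Replacing zⱼ by z changes the exponential by O(δⱼ‖zⱼ − z‖), so (1) holds.

By Lemma 1, W = supp z is an invariant block. Since v is not aliased, it is tangent to the boundary facets of W. So is z, because it vanishes on the interior ones and is tangent to those in ∂Ω. By Lemmas 2 and 3, z vanishes on a cell of its own support, a contradiction. ∎

**Proof of Corollary 1.** Note that T(W) = W implies T(∂W) = ∂W.

(i) The increasing map T permutes the finite set ∂W, so it fixes each of its points. In one dimension, a fixed point of T is a zero of v.

(ii) Let V_W be the subspace of fields tangent to all boundary facets of W. If v ∉ V_W, some trajectory crosses ∂W. Then {t : φ_t(W) = W} is a proper closed subgroup of ℝ, so it is discrete. There are finitely many blocks.

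(iii) Let V′ be the subspace. Blocks with V′ ⊂ V_W cause no aliasing in V′. For any other block, the set {v ∈ V′ : exp(v)(W) = W} is closed. By the proof of (ii), it meets each line through 0 outside V_W in a discrete set. Integration in polar coordinates shows that it has measure zero.

(iv) Suppose v is not tangent to a boundary facet F of an invariant block W. Then F is interior. The normal component of v is a nonzero affine function on F, so it has a strict sign on an open half of the disc in which the ρ-ball meets F. (If n = 1, the disc is a point.) Hence the ρ-ball contains an open ball of radius ρ/2, centered at some x ∈ F, in which v crosses F in one direction only.

The trajectory of x stays in this smaller ball up to time 1. It leaves F and cannot return. So T(x) is interior to a cell, contradicting T(∂W) = ∂W. ∎

**Proof of Corollary 2.** The first claim follows from the proof of Lemma 3, where T = e^A on an open set. Differentiating T∘φ_t = φ_t∘T in t shows that v satisfies the linear equation. If w does too, then so does z = w − v, and |z∘T| is comparable to |z|. If z ≠ 0, its support is an invariant block that omits the chosen cell, contrary to the hypothesis.

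Finally, every block W ≠ Ω has an interior boundary facet. If this facet has an interior vertex, then V_W ≠ V. The proof of Corollary 1(iii) then gives the statement that follows Corollary 2. ∎

## B. Proof of Theorem 2

Take a common triangulation, and set z = w − v and W = supp z. By Lemma 1, T(W) = W. Corollary 1(i), applied to each side of Ω, gives z = 0 on ∂Ω. Hence z = 0 on ∂W.

Call an edge *crossed* if v is not tangent to it. On such an edge the normal component of v vanishes at most once. Call these zeros and the vertices *nodes*. There are finitely many.

Let X be the union of the crossed boundary edges of W. It is T-invariant. Indeed, the set

$$Y=\{x\in\partial W:\varphi_t(x)\in\partial W\text{ for all small }|t|\}$$

is T-invariant, and X is the closure of the relative interior of ∂W ∖ Y in ∂W.

**Step 1: a periodic point p ∈ X with v(p) ≠ 0, along whose orbit z vanishes.**

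The set Ŵ = ⋃_{0≤t≤1} φ_t(W) is compact and flow-invariant. Let q be a point of Ŵ farthest from the origin. Then Ŵ ∖ {q} lies in an open half-plane whose boundary contains q. The field z vanishes along the orbit of q, since otherwise q would be interior to Ŵ.

The orbit of q meets W. Suppose it avoids X. At a point of ∂W ∖ X all boundary edges are tangent. So either v vanishes there, or ∂W is locally a segment along which the orbit runs. The set of times at which the orbit lies in W is therefore open and closed, and q ∈ W.

Then q is a vertex with two nonparallel tangent boundary edges, so v(q) = 0. The vertex q, one of these edges and its cell in W form a flag to which v and z are tangent. This contradicts Lemma 3. Hence the orbit contains a point p ∈ X.

Suppose v(p) = 0, so that p = q. Near q the field is positively homogeneous, so the polar angle ϑ about q obeys an autonomous Lipschitz equation. Start on a crossed boundary edge through q. Then ϑ is strictly monotone.

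By starting close enough to q, we may follow this solution for as long as we wish. At integer times it lies on ∂W, so ϑ takes values in a fixed finite set modulo 2π. Thus ϑ is unbounded, and some trajectory in Ŵ makes a full turn around q. This is impossible, so v(p) ≠ 0.

A trajectory through a point of X that is not a node passes through points where z ≠ 0. So the points of X along whose orbits z vanishes form a finite T-invariant set. Hence Tᵏ(p) = p for some k ≥ 1.

**Step 2: two breaks at p.**

The orbit of p is closed and nonconstant, so it lies in the interior of Ω. Take a small flow box Φ(t, y) = φ_t(p + yη), where η is transversal to v(p). We may assume that it contains no node other than p and meets only edges through p.

Split these edges at p into half-edges. Tangent half-edges lie on y = 0. Along a crossed half-edge, y is strictly monotone, so the half-edge is a continuous graph over one side of y = 0. Let y > 0 be a side that contains a half-edge of X.

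List the crossed half-edges on this side as e₁, …, e_m, with graphs t = a₁(y) < ⋯ < a_m(y) and aᵢ(0) = 0. They separate regions that lie in cells c₀, …, c_m.

For a cell c, let v_c and z_c be the affine extensions of v and z. Let A_c be the linear part of v_c, and let ψᶜ be its flow. Define

$$Z_c(x,t)=e^{-tA_c}\,z_c(\psi^c_t x).$$

This is affine in x and analytic in t. If {ℓ = 0} is the line of a crossed half-edge of c, then

$$t\mapsto\ell(\psi^c_tp)\ \text{ is not identically zero.} \tag{3}$$

Otherwise v_c would be tangent to that line along a segment, hence along all of it.

Call eᵢ a *break* if Z_{c_{i−1}}(x, ·) ≠ Z_{c_i}(x, ·) for some x ∈ eᵢ. This then holds for all x ∈ eᵢ with at most one exception. Shrink the box to exclude exceptions other than p.

Short backward and forward arcs of the orbit of p lie in c₀ and c_m, and z vanishes on them. So Z_{c_0}(p, ·) = Z_{c_m}(p, ·) = 0. On the cell c ⊂ W adjacent to our half-edge of X, we have z_c = uℓ with u ≠ 0. By (3), Z_c(p, ·) ≠ 0. There are therefore at least two breaks.

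**Step 3: the time between breaks determines the orbit.**

Let Δ(y) be the time from the first break to the last. We claim that it is strictly increasing for small y > 0.

Write the points of eᵢ as p + sξ, and let {ℓ = 0} be the line of e_{i+1}. The transit time τ = a_{i+1} − aᵢ solves

$$0=\ell\big(\psi^{c_i}_\tau(p+s\xi)\big)=f_0(\tau)+s f_1(\tau).$$

By (3) and analyticity, f₀(τ) ≠ 0 for small τ > 0. So τ determines s. Each a_{i+1} − aᵢ is thus injective, continuous and positive, and tends to 0 as y → 0. It is therefore strictly increasing, and Δ is a sum of such functions.

**Step 4: conclusion.**

For y > 0, trajectories in the box cross edges transversally and v is continuous. So Φ is a C¹ chart there, and DΦ solves the variational equation. Put ζ = (DΦ)⁻¹(z∘Φ).

Consider the crossing point x = Φ(aᵢ(y), y). For small s, the vector ζ(aᵢ(y) + s, y) is a fixed invertible matrix times Z_c(x, s), with c = c_{i−1} for s ≤ 0 and c = cᵢ for s ≥ 0. Hence t ↦ ζ(t, y) fails to be analytic exactly at the breaks.

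Since Tᵏ fixes p and commutes with the flow, it has the local form (t, y) ↦ (t + h(y), g(y)), with h(0) = g(0) = 0. After doubling k, we may assume that g is increasing. For y > 0 this map is locally bi-Lipschitz. So for almost every small y, both g and h are differentiable at y and g′(y) ≠ 0.

Since Tᵏ commutes with the flows of both v and w, it carries z to itself wherever it is differentiable. Thus, for such y,

$$\zeta\big(t+h(y),g(y)\big)=\begin{pmatrix}1&h'(y)\\0&g'(y)\end{pmatrix}\zeta(t,y).$$

The break times at g(y) are therefore those at y, shifted by h(y). Hence Δ(g(y)) = Δ(y), so g(y) = y and then h(y) = 0. By continuity this holds for all small y > 0.

The corresponding orbits are closed and have k as a period. A closed planar orbit meets a transversal segment only once, so they fill an annulus. Their first-return time is continuous and takes values in {k/j : j ∈ ℕ}, so it is constant. ∎

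## C. Proof of Theorem 3

**The track.** Let γ(s) = (s² + 1)/2 for |s| ≤ 1 and γ(s) = |s| otherwise. Put

$$H_0=\gamma(x)+\gamma(y),\qquad v_0=(-\gamma'(y),\gamma'(x)).$$

For r > 2, the level H₀ = r is a closed orbit of v₀. It consists of four diagonal segments, each taking time r − 2, and four parabolic arcs, each taking time 2. Its period is 4r.

The band B = {6 ≤ H₀ ≤ 8} lies in the block

$$D=\{|x|+|y|\le8\}\cap\big(\{|x|+|y|\ge6\}\cup\{\max(|x|,|y|)\ge5\}\big).$$

Let D₁ = {x, y ≥ 1, 6 ≤ x + y ≤ 8} and χ(s) = min(1, max(0, s)). Define a speed factor by

$$\mu=\tfrac15+\tfrac45\big(\chi(x-4)+\chi(y-4)\big)\ \text{ on }D_1,\qquad \mu=1\ \text{ elsewhere in }D.$$

The definitions agree on the sides x = 1 and y = 1 of D₁. Since v₀ is constant on D₁, the field μv₀ is CPA on D. Extend it to a CPA field v on Ω by assigning zero to all other vertices. The block D meets ∂Ω only at (±8, 0) and (0, ±8), where v₀ is tangent to ∂Ω. So v ∈ V.

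On the level r ∈ [6, 8], the passage through D₁ consists of two unit-speed parts, two ramps and a slow part. It takes time

$$2(r-6)+2\int_0^1\frac{ds}{1/5+4s/5}+5(8-r)=28-3r+\tfrac52\ln5.$$

The rest of the lap takes 3(r − 2) + 8. Every orbit in B therefore has period τ = 30 + (5/2) ln 5.

**The perturbations.** On D₃ = −D₁ we have v = (1, −1). Let f be any scalar CPA function supported in D₃ with f(y, x) = −f(x, y). Put w = v + f·(1, 1).

In the coordinates s = (x − y)/2 and η = (x + y)/2, the equations of w on D₃ are ṡ = 1 and η̇ = f. Extend f by zero to the plane. It is odd in s, so by uniqueness every solution η(s) is even.

The lines η = −3 and η = −4 are invariant. Trajectories enter D₃ only through y = −1 and leave only through x = −1. A trajectory that enters at (−s₀, η₀) thus leaves at (s₀, η₀) after time 2s₀, exactly as for v.

Hence exp(τw) and exp(τv) are both the identity on B. The complement of B is invariant under both flows, and the fields agree there. So exp(τw) = exp(τv).

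**The count.** The interior of D₃ contains nine vertices, all on x + y = −7 and one of them on x = y. The admissible f therefore form a space of dimension 4. With squares of side 1/k, there are asymptotically 2k² vertices per unit area. Since D₃ has area 10 and Ω has area 256, the stated dimensions follow. ∎

## D. Proof of Theorem 4

A *spline* is a C¹ function that is a polynomial of degree at most two on each of finitely many polygonal pieces. Its field (H_y, −H_x) is CPA and divergence-free, and it conserves H. Write s₊ = max(s, 0).

A *device* is a spline H on the strip S = ℝ × [−1, 2] such that H = y for large |x|, H_y ≥ 1/2 and |H − y| ≤ 1/2. For E ∈ [0, 1], the level H = E is a graph over the x-axis. Its *delay* is

$$\mathcal D_H(E)=\int_{H=E}\Big(\frac1{H_y}-1\Big)\,dx.$$

Delays are unchanged by horizontal translation, and they add when devices are placed side by side.

We first build a device that differs from y only in 0 ≤ y ≤ 1. We then cancel its delay and close the strip into a loop. Sliding the first device along the loop gives the family.

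Lines are written L = {ℓ = 0} with ℓ = x − c − dy. The parameter ε > 0 is taken sufficiently small.

**Step 1: a movable device.** Let a = (0, 1, 2), α = (1, −2, 1), b = (0, 1, 3) and β = (2, −3, 1). Then Σαᵢ = Σαᵢaᵢ = Σβⱼ = Σβⱼbⱼ = 0. Define

$$h(x,y)=\sum_{i,j=1}^3\alpha_i\beta_j\big(x-(1-y)a_i-yb_j\big)_+^2\quad\text{for }0\le y\le1, \tag{4}$$

and h = 0 otherwise.

The four identities show that h and its gradient vanish on y = 0 and on y = 1. Clearly h = 0 for x ≤ 0. Also h = 0 for x ≥ 3, because each monomial of the expanded square has degree at most one in aᵢ or in bⱼ. So h is a nonzero compactly supported spline, and G = y + εh is a device.

In 0 < y < 1, no three of the nine lines are concurrent. The only three that cross pairwise there are x = 3y, x = 1 and x = 2(1 − y), and these have no common point.

**Step 2: removing the effect of crossings.** For a quadratic Q = y + O(ε), let Θ_Q(L, L′)(E) be the signed time that its flow takes from L to L′ along Q = E in S. These times are additive over successive lines.

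A *chain* is a sequence C = (Q₀, L₁, Q₁, …, L_m, Q_m) of such quadratics and lines. We require that Q₀ = Q_m = y and that Qᵢ − Q_{i−1} is a constant multiple of ℓᵢ². Define

$$\mathcal D_C=\sum_{i=1}^{m-1}\Theta_{Q_i}(L_i,L_{i+1})+\Theta_y(L_m,L_1).$$

This is defined on all of [0, 1]. If the level E of a device passes through the pieces and lines of C in this order, then its delay is 𝒟_C(E).

Suppose that consecutive lines L, L′ of a chain separate Q₀₀, Q₁₀ and Q₁₁, where

$$Q_{ij}=Q+i\kappa\ell^2+j\kappa'\ell'^2.$$

Exchanging the two lines replaces Q₁₀ by Q₀₁. By additivity, this changes 𝒟_C by

$$\Theta_{00}-\Theta_{10}-\Theta_{01}+\Theta_{11},\qquad\text{where }\Theta_{ij}=\Theta_{Q_{ij}}(L,L'). \tag{5}$$

Such an exchange occurs in G whenever E passes the level of a crossing. Near that crossing, G = Q + κ(ℓ₊)² + κ′(ℓ′₊)².

For each crossing, build another device that near (L ∪ L′) ∩ S equals

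$$Q+\kappa\ell^2-\kappa(\ell_+)^2+\kappa'(\ell'_+)^2.$$

To connect it to y, use six additional lines on each side, pairwise disjoint in S, whose functions ℓ² span the quadratic polynomials. They span as soon as the six points (c, d) lie on no conic, so a generic choice works. These lines do not depend on ε, and the required coefficients are O(ε).

The new device has a single crossing in S. It lies at the same level as the crossing in G, and the lines are exchanged in the same direction. But the roles of Q₀ⱼ and Q₁ⱼ are swapped, so (5) changes sign.

Place G and all these devices side by side, leaving a gap of length 2 on each side of G. Call the result H¹. Let C be the chain traversed by its levels for small E > 0. The changes (5) cancel in pairs, so 𝒟_{H¹} = 𝒟_C on all of [0, 1].

**Step 3: inverting the chain.** Let ψᵢ be the time-t₀ flow of Qᵢ. It is an area-preserving affine map, it preserves Qᵢ, and it tends to translation by (t₀, 0) as ε → 0. Set

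$$\Psi_m=\mathrm{id},\qquad \Psi_i=\Psi_{i+1}\circ\psi_i,\qquad L_i^*=\Psi_i(L_i).$$

For a large fixed t₀ and small ε, the lines $L_m^*,\dots,L_1^*$ are disjoint in S and appear in this order from left to right.

Define H² to be Qᵢ∘Ψᵢ⁻¹ immediately to the left of $L_i^*$, and Q_{i−1}∘Ψᵢ⁻¹ immediately to its right. This is consistent because ψᵢ preserves Qᵢ. It is C¹ because the two pieces differ by a multiple of (ℓᵢ∘Ψᵢ⁻¹)².

Area-preserving affine maps conjugate the corresponding Hamiltonian flows. So the time from $L_{i+1}^*$ to $L_i^*$ is

$$\Theta_{Q_i}(L_{i+1},\psi_iL_i)=t_0-\Theta_{Q_i}(L_i,L_{i+1}). \tag{6}$$

The leftmost piece of H² is y. The rightmost is an affine function y + O(ε). Return it to y by adding three terms λℓ₊ with λ = O(ε). For these, use three fixed lines farther to the right, disjoint in S, whose functions ℓ span the affine functions.

To restore C¹ smoothness, replace each s₊ by (s + δ)²/(4δ) on |s| ≤ δ, for a small fixed δ. This *rounding* does not change travel times. Indeed, for a Hamiltonian K + F(ℓ) with K affine, ℓ grows along the flow at a constant rate independent of F, and the Hamiltonian is conserved.

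Travel times between lines through affine pieces are affine in E. By (6), 𝒟_{H¹} + 𝒟_{H²} is therefore affine on [0, 1]. It is uniformly O(ε), so its slope exceeds −4. Fix ε.

**Step 4: closing the loop.** For k > 0, let H³ be obtained by rounding the three creases of

$$y+\tfrac1{10}\big(y+2-|x|/k\big)_+ .$$

The creases are disjoint in S, and H³ is a device. Before rounding, the level E has horizontal speed 11/10 for |x| < k(E + 2) and speed 1 elsewhere. So 𝒟_{H³}(E) = −2k(E + 2)/11. Choose k so that the three delays have total slope −4.

Take H₀ from Section C. Its level r + E has period 4(r + E). In the region x, y > 1, use the area-preserving coordinates (x, x + y − r), whose second coordinate is H₀ − r. For large r, this region contains a piece of S long enough to hold H¹, H² and H³ side by side. Insert them there.

We obtain a spline H on a neighborhood of a closed annulus 𝒜, the union of its levels E ∈ [0, 1]. All these levels are closed orbits with the same period τ.

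**Step 5: extending and sliding.** We use the Powell–Sabin theorem [13]. Given values and gradients at the vertices of a triangulation, there is a C¹ piecewise-quadratic interpolant on a subdivision of each triangle into six. On each triangle it is uniquely determined by that triangle's data, so it reproduces quadratics.

Take a square with 𝒜 in its interior. Triangulate it finely, so that H is a single quadratic on each triangle that meets 𝒜. Interpolate the data of H at the vertices of those triangles, and zero data at all other vertices. The resulting spline H̃ equals H near 𝒜 and vanishes near the boundary of the square.

In the strip coordinates of G, set

$$H_s=\tilde H+\varepsilon\big(h(x-s,y)-h(x,y)\big),\qquad |s|\le1.$$

This translates G within its gap and changes nothing outside 𝒜. Delays are invariant under translation, so every orbit of H_s in 𝒜 still has period τ. The time-τ map is thus the identity on 𝒜 and does not depend on s outside 𝒜.

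The fields τ(∂_yH_s, −∂_xH_s) are distinct, because h is nonzero and compactly supported. They all have the same exponential. ∎
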